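# Sampling in Time Polynomial in the Horizon for Markov Decision Processes With an Action Gap and Bounded Span

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive sampling solves a finite-horizon Markov decision process (MDP) at one state at a cost that is independent of the state space but exponential in the horizon $H$. We remove the exponential under two conditions: the best action is everywhere better than the others by a known amount $\theta\le1$, and the optimal value function has span at most a known $B$. More generally, $B$ may bound the span of the error of any available guess of that function. For rewards in $[0,1]$, a finite action set $A$, and arbitrary states and stochastic transitions, a recursive network of learning automata finds the optimal action with probability $1-\delta$ using $(|A|H/\theta)^{O(1+B/\theta)}\ln(2/\delta)$ simulator calls in expectation. An exponent of order $B/\theta$ is necessary when $\theta\le1/4$ and $B\ge5\theta$. If the span is bounded and a gap below $t$ merely has probability $O(t^\alpha)$ at each transition, any fixed accuracy costs $(|A|H)^{O(H^{1/(1+\alpha)})}$ calls. For $\alpha\le1$, the power $1/(1+\alpha)$ cannot be lowered.**

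***Index Terms*—Action gap, learning automata, Markov decision process (MDP), sample complexity, sampling.**

## I. Introduction

Let a system evolve by $x_{i+1}=f(x_i,a_i,w_i)$, $i=0,\ldots,H-1$. The states lie in an arbitrary measurable space $X$, the actions lie in a finite set $A$ with $|A|\ge2$, and the $w_i$ are independent and uniform on $[0,1]$. Stage $i$ earns $R(x_i,a_i,w_i)\in[0,1]$. The functions $f$ and $R$ are measurable and are available only through a simulator. One *call* evaluates both at one triple $(x,a,w)$.

The optimal values satisfy $V_H^*=0$ and

$$Q_i^*(x,a)=E\big[R(x,a,w)+V_{i+1}^*(f(x,a,w))\big],\qquad V_i^*(x)=\max_{a\in A}Q_i^*(x,a).\tag{1}$$

For $q\in\mathbb R^A$, let $q_{(1)}\ge q_{(2)}$ be its two largest entries, counted with multiplicity. The *gap* $\theta_i(x)$ is $q_{(1)}-q_{(2)}$ for $q=Q_i^*(x,\cdot)$. Given $x_0$, we seek an optimal first action and an estimate of $V_0^*(x_0)$.

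Chang, Fu, Hu, and Marcus [4] approach this problem by placing a learning automaton at each sampled state. They analyze their algorithm, RASA, assuming that all gaps are at least some $\theta>0$, and they propose $\theta$ as a measure of difficulty. With $K$ samples per state, RASA costs $K^H$. This is independent of $X$, but it is exponential in $H$ however favorable the MDP is.

This note determines how the gap governs the dependence on the horizon when each $V_i^*$ has span (supremum minus infimum) at most $B$. We give a layered automata sampling algorithm (LASA), which takes bounds on the gap and span as inputs, and we prove corresponding lower bounds.

1. With a uniform gap $\theta$, the cost is polynomial in $H$. For fixed $|A|$, $\theta\le1/4$, and $B\ge5\theta$, the least possible worst-case cost is $H^{\Theta(B/\theta)}$.
2. Continuous-state models often have no uniform gap. If each transition leads to a gap below $t$ with probability $O(t^\alpha)$, the cost at fixed accuracy is subexponential in $H$. For $\alpha\le1$, its logarithm is $H^{1/(1+\alpha)}$ in the worst case, up to a logarithmic factor.

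The upper bounds also hold if $B$ bounds only the span of the error of a given approximation to $V^*$. Thus, under a uniform gap, simulation can correct a value function whose error is many times the gap at a cost polynomial in the horizon.

Like RASA, sparse sampling [11] and adaptive multistage sampling [3] are exponential in the horizon. Without further assumptions this is unavoidable [11], [2]. Multilevel methods improve the dependence on the accuracy when the depth [18] or the discount factor [1] is fixed. The closest gap-dependent results are those for TrailBlazer [8], which allows infinitely many successors at a fixed discount factor, and MDP-GapE [10], which assumes finitely many successors and retains a factor exponential in $H$. To our knowledge, no earlier bound under the present assumptions is both independent of $X$ and subexponential in $H$.

For deterministic transitions, a polynomial bound follows by pruning, in the spirit of heuristic search [15] and optimistic planning [9]. One discards each path whose accumulated reward trails the leader by more than $B$, and every survivor contains at most $2B/\theta$ suboptimal actions. Sinclair and Jerrum [17] similarly turn rough estimates into accurate ones for counting on trees. With random transitions this pruning fails, because accumulated reward reflects chance as well as choice, and comparing actions requires nested expectations.

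For optimal stopping, Chen and Goldberg [5] obtain a cost polynomial in $H$, with an exponent that grows with the ratio of payoff range to accuracy. Our method also passes through stopping problems, but their payoff range grows with $H$, so that bound does not suffice.

Section II describes LASA, and Section III states the results, whose proofs are in the appendices. Section IV gives an example, and Section V discusses limitations.

## II. Algorithm

Fix $\theta\in(0,1]$ and define

$$m_\theta(q)=\max\{q_{(1)},\,q_{(2)}+\theta\}.$$

This is a real-valued version of the rank recursion behind Littlestone's mistake bound [13]. It is monotone, it commutes with adding a constant, and

$$m_\theta(q)\ge q_a+\theta\quad\text{whenever some }b\ne a\text{ maximizes }q.\tag{2}$$

Define $V_i^\theta$ and $Q_i^\theta$ by (1) with $m_\theta$ in place of the maximum. By induction, $V_i^*\le V_i^\theta\le V_i^*+\theta H$. If all gaps are at least $\theta$, then $V^\theta=V^*$.

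The idea of one layer is as follows. Suppose $h$ underestimates $V^*$ by at most $D$. At a given state, let $q$ be the vector of one-step lookahead values of $h$, let $b$ maximize $q$, and put $g=m_\theta(q)$. If $b$ is not optimal, (2) shows that $g$ underestimates $V^*$ by at most $D-\theta$. If $b$ is optimal, nothing is lost by following it. One recursion serves both cases:

$$W_i(x)=\text{projection of }E\big[R(x,b,w)+W_{i+1}(f(x,b,w))\big]\text{ onto }[g,g+\theta].\tag{3}$$

This is the recursion of a two-player stopping game (cf. [6]), and it still contains $H$ nested nonlinearities. We evaluate a smoothed form of it by widening the interval gradually from $[g,g]$ to $[g,g+\theta]$. The derivative with respect to the width is a probability, and two automata per node can sample from it exactly.

Fig. 1 gives the details. An *estimator* is a randomized procedure $\mathsf h(i,x)$ that returns $0$ when $i=H$. Every invocation of every procedure uses fresh randomness.

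The inputs are $x_0$, $\theta$, a confidence parameter $\delta\in(0,1)$, guesses $G_i:X\to[0,H]$, and bounds $B,\Gamma\ge0$ that are explained in Section III. The guess $G_i=0$ is allowed. With $\sigma(u)=1/(1+e^{-u})$, the parameters are

$$k=\Big\lceil\frac{4B+2\Gamma}{\theta}\Big\rceil+1,\qquad M=H+3k,\qquad S=8\ln(H+1),\qquad\lambda=\frac S\theta,$$

$$K=\Big\lceil\frac{256|A|H^2M^2}{\theta^2}\Big\rceil,\qquad J=\Big\lceil\frac{113M^2}{\theta^2}\ln\frac{2|A|H}{\delta}\Big\rceil.$$

---

**One layer: the estimator $\mathsf h^+$ built from an estimator $\mathsf h$**

- **Look$(i,x)$.** If $i=H$, return $g=0$. Otherwise, for each $a$, let $\hat q_a$ be the average of $K$ independent copies of $R(x,a,w)+\mathsf h(i+1,f(x,a,w))$. Return $\hat q$, its first maximizer $b$, and $g=m_\theta(\hat q)$.
- **Node$(i,x)$.** If $i=H$, return a terminal node with $g=0$. Otherwise, get $(\hat q,b,g)$ from Look$(i,x)$. Let $y$ be the average of $K$ independent copies of $R(x,b,w)+g'$, where $g'$ is the $g$-value from Look$(i+1,f(x,b,w))$. Return $\xi=(i,x,\hat q,b,g,y)$.
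- **Child$(\xi)$.** Draw $w$ and return Node$(i+1,f(x,b,w))$.
- **Draw$(c,\xi,s)$,** for $c\in\{0,1\}$.
  1. Let $t$ be $s$ minus an exponential variable of mean 1.
  2. If $t\le0$, return a Bernoulli variable of mean $\sigma(\lambda(y-g))$.
  3. Get $z,z'$ from two independent runs of Draw$(c,\xi,t)$. If $z=z'$, return $z$.
  4. Run Respond$(\mathrm{Child}(\xi),t)$. Return $c$ if the response is $c$, and $z$ otherwise.
- **Respond$(\xi,s)$.**
  1. If $\xi$ is terminal, return $0$.
  2. Let $z_c=\mathrm{Draw}(c,\xi,s)$ for $c=0,1$. If $z_0=z_1$, return that value.
  3. Let $F=\mathrm{Respond}(\mathrm{Child}(\xi),s)$ and return $z_F$.
- **$\mathsf h^+(i,x)$,** for $i<H$. Let $\xi=\mathrm{Node}(i,x)$ and draw $s$ uniformly from $[0,S]$. Return $g+\theta\cdot\mathrm{Respond}(\xi,s)-\theta/4$.

**Layered Automata Sampling Algorithm (LASA)**

- **Initialization:** Set $\mathsf h^0(H,\cdot)=0$, and write $\mathsf h^{j+1}=(\mathsf h^j)^+$.
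- **Loop** over $i=H-1,\ldots,0$:
  1. For each $a$, let $\hat Q_i(a)$ be the average of $J$ independent copies of $R(x_0,a,w)+\mathsf h^k(i+1,f(x_0,a,w))$.
  2. Define $\mathsf h^0(i,x)$ as the projection onto $[0,H]$ of
  $$G_i(x)-G_i(x_0)+\max_a\hat Q_i(a)-B-\Gamma-\theta/5.\tag{4}$$
- **Exit:** Return $\hat Q_0$, its maximum, and a maximizing action.

Fig. 1. Description of LASA.

---

An estimator invoked at a given stage uses $\mathsf h^0$ only at that stage and later ones, so the loop is well defined. The loop calibrates the guesses by one additive constant per stage.

Draw$(c,\xi,s)$ samples the action of a two-action linear reward–inaction automaton [14] after learning time $s$, in the limit of small steps. Action $c$ is rewarded when a child responds $c$, and the other action is never rewarded. The action probabilities are not stored. They are sampled by the branching device known in population genetics as the ancestral selection graph [12]. An automaton therefore consults its environment only when two of its own samples disagree, and this is what keeps the cost small.

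## III. Analysis of LASA

Within one layer, write $\xi'=\mathrm{Child}(\xi)$. For $s\ge0$, put $v_s=0$ at terminal nodes, and at other nodes put

$$u_s(\xi)=\lambda(y-g)+E[v_s(\xi')\mid\xi],\qquad v_s(\xi)=\ln\frac{1+e^{u_s(\xi)}}{1+e^{u_s(\xi)-s}}.\tag{5}$$

Then $v_0=0$, and $v_s$ is a smoothed projection of $u_s$ onto $[0,s]$. So $g+v_S/\lambda$ is a smoothed form of (3).

*Lemma 3.1:* Respond$(\xi,s)$ returns $1$ with probability $\partial v_s(\xi)/\partial s$. The expected number of invocations of Respond and Draw that it generates, excluding those inside $\mathsf h$, is at most $8(H+1)e^{6s}$.

The next lemma shows that each layer gains $\theta/2$, in any MDP. Let $h_i^j(x)$ be the mean of $\mathsf h^j(i,x)$, with the constants in (4) held fixed.

*Lemma 3.2:* Let $0\le j<k$ and $D\ge\theta$. Suppose $V_i^*-D\le h_i^j\le V_i^\theta$ on $X$ for all $i\ge i_0$. Then

$$V_i^*-D+\theta/2\le h_i^{j+1}\le V_i^\theta\quad\text{on }X\text{ for all }i\ge i_0.$$

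*Assumption 3.1 (Span):* For each $i<H$, the function $V_i^*-G_i$ has span at most $B$.

Below, $C$ denotes a universal constant.

*Theorem 3.1:* Let Assumption 3.1 hold, let $\theta\in(0,1]$, and suppose $V_i^\theta\le V_i^*+\Gamma$ for all $i$. With probability at least $1-\delta$,

$$-0.7\,\theta\le\hat Q_0(a)-Q_0^*(x_0,a)\le\Gamma+0.2\,\theta\qquad\text{for all }a\in A.$$

The expected number of simulator calls is at most

$$(|A|H/\theta)^{C(1+(B+\Gamma)/\theta)}\ln(2/\delta).$$

Either of the following conditions controls $\Gamma$. The first is the assumption of [4], with a known lower bound on the gap. The second is a margin condition of the kind used in [7].

*Assumption 3.2 (Uniform Gap):* $\theta_i(x)\ge\theta$ for all $x$ and all $i<H$.

*Assumption 3.3 (Margin):* There are known $L,\alpha>0$ such that $P(\theta_{i+1}(f(x,a,w))\le t)\le Lt^\alpha$ for all $x$, $a$, $t>0$, and $i\le H-2$.

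The main result is the following.

*Theorem 3.2:* Let Assumption 3.1 hold, and let $\epsilon,\delta\in(0,1)$.

1. Suppose Assumption 3.2 holds with $\theta\in(0,1]$, and put $\Lambda=(|A|H/\theta)^{C(1+B/\theta)}$. With $\Gamma=0$, LASA returns the optimal action with probability at least $1-\delta$, using at most $\Lambda\ln(2/\delta)$ expected calls. Moreover, $V_0^*(x_0)$ can be estimated within $\epsilon$, with probability at least $1-\delta$, using at most $\Lambda\epsilon^{-2}\ln(2/\epsilon)\ln(2/\delta)$ expected calls.

2. Suppose Assumption 3.3 holds, and run LASA with
$$\theta=\min\Big\{\frac\epsilon4,\Big(\frac{\epsilon}{2LH}\Big)^{1/(1+\alpha)}\Big\},\qquad\Gamma=\frac{3\epsilon}4.$$
With probability at least $1-\delta$, the returned value is within $\epsilon$ of $V_0^*(x_0)$, and the returned action $\hat a$ satisfies $Q_0^*(x_0,\hat a)\ge V_0^*(x_0)-\epsilon$. For fixed $B,L,\alpha,\epsilon,\delta$, the expected number of calls is $(|A|H)^{O(H^{1/(1+\alpha)})}$.

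Here $\epsilon$ is an absolute error in the total reward over all $H$ stages. The next theorem applies to every randomized algorithm, even one that chooses the triples $(x,a,w)$ freely.

*Theorem 3.3:* Take $G_i=0$.

1. Let $0<\theta\le1/4$, $r=\lfloor(B-\theta)/(2\theta)\rfloor\ge1$, and $H\ge2r+2$. Suppose an algorithm finds the optimal first action with probability at least $2/3$ in every MDP satisfying Assumptions 3.1 and 3.2. Then, in one such MDP, its expected number of calls is at least
$$\frac13\binom{H-r-3}{r-1}(|A|-1)^r.$$

2. Let $0<\alpha\le1$, $B=1$, and $L=2$, and let $H$ be sufficiently large. Suppose an algorithm estimates $V_0^*(x_0)$ within $1/10$ with probability at least $2/3$ in every MDP satisfying Assumptions 3.1 and 3.3. Then, in one such MDP, its expected number of calls is at least
$$\frac13|A|^{\lfloor H^{1/(1+\alpha)}/8\rfloor}.$$

If $B\ge5\theta$, then $r-1\ge B/(7\theta)$. The first parts of Theorems 3.2 and 3.3 therefore give the order $H^{\Theta(B/\theta)}$ stated in Section I.

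Neither hypothesis of the polynomial bound can be dropped. Taking $r=\lfloor H/4\rfloor$ in part 1 shows that a gap alone does not suffice, and part 2 shows that bounded span alone does not suffice.

## IV. Example

Consider a replacement problem with observed payoff shocks, in the style of Rust [16]. The state is $(e,\zeta)$, where $e$ describes the condition of a piece of equipment and ranges over any measurable space. The law of the next condition depends only on $(e,a)$.

The shock $\zeta\in[0,1/2]^A$ is redrawn at each stage independently of everything else. Its coordinates are independent, with densities at most $p$. The reward is $R_0(e,a)+\zeta_a$, where $R_0$ takes values in $[0,1/2]$.

Suppose one action installs new equipment, so that its expected continuation value $c_i$ does not depend on $e$. Suppose also that no pair $(e,a)$ has a larger expected continuation value. Then $c_i\le V_i^*\le c_i+1$, and Assumption 3.1 holds with $G_i=0$ and $B=1$.

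A uniform gap generally fails here, since the shocks can make two actions almost equally good. However, $Q_i^*((e,\zeta),a)-\zeta_a$ does not depend on $\zeta$. Any two given actions are thus within $t$ of each other with probability at most $2pt$. Hence Assumption 3.3 holds with $\alpha=1$ and $L=p|A|^2$.

For fixed $p$, $|A|$, accuracy, and confidence, Theorem 3.2 gives a cost of $\exp(O(\sqrt H\ln H))$. This holds whatever the dimension of $e$, and it requires no continuity or mixing of the dynamics.

## V. Concluding Remarks

The results make precise the suggestion in [4] that the gap measures difficulty: the ratio of span to gap sets the degree of the polynomial in the horizon. They also show that, when the span is bounded, a failure of the uniform gap need not bring back the full exponential cost.

The constant $C$ is large, since our cost bound for each layer contains the factor $(H+1)^{49}$. The theorems identify orders of growth and do not show that LASA is practical. The algorithm also needs valid bounds on the span and on the gap or margin.

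The best constant multiplying $B/\theta$ remains open. So do the logarithmic factor between the exponents in the margin case and a matching lower bound for $\alpha>1$.

## Appendix I: Proof of Lemma 3.1

We use backward induction on the stage. We include in the induction that Respond terminates almost surely and that $v_s$ is continuously differentiable in $s$. All claims are clear at terminal nodes. Fix a node $\xi$ at stage $i<H$, and let a dot denote $\partial/\partial s$.

*Distribution.* By induction and dominated convergence,

$$\phi_s:=\dot u_s(\xi)=E[\dot v_s(\xi')\mid\xi]\in[0,1]$$

is continuous in $s$. It is the probability that Respond$(\mathrm{Child}(\xi),s)$ returns $1$. Put $p_1(s)=\sigma(u_s)$ and $p_0(s)=\sigma(u_s-s)$. Then

$$\dot p_c=p_c(1-p_c)(\phi_s-1+c),\qquad p_c(0)=\sigma(\lambda(y-g)).\tag{6}$$

The recursive invocations of Draw at $\xi$ form a binary branching process of rate 1 run for time $s$, which is almost surely finite. Let $\tilde p(s)$ be the probability that Draw$(c,\xi,s)$ returns $1$.

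After a split at time $t$, the output differs from $z$ exactly when $z=1-c$, $z'=c$, and the response is $c$. Consequently,

$$\tilde p(s)=e^{-s}p_c(0)+\int_0^se^{-(s-t)}\big[\tilde p(t)+\tilde p(t)(1-\tilde p(t))(\phi_t-1+c)\big]\,dt.$$

Differentiation shows that $\tilde p$ solves (6). By uniqueness, $\tilde p=p_c$.

The output of Respond has the law of $z_F$, where $F$ is an independent Bernoulli variable of mean $\phi_s$. Indeed, skipping $F$ when $z_0=z_1$ changes nothing. The mean output is therefore $\phi_sp_1+(1-\phi_s)p_0$, which equals $\dot v_s(\xi)$ by (5).

*Cost.* We show that the expected number of invocations, including the initial one, is at most

$$N_i(s):=4(H+1)e^{6s}+4(H-i)e^s\le8(H+1)e^{6s}.$$

Each of the two branching processes at $\xi$ contains $2e^s-1$ invocations of Draw on average. Its expected number of splits with time in $[t,t+dt]$ is $e^{s-t}dt$. Such a split consults a child with probability $2p_c(t)(1-p_c(t))$.

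By (6), the derivative of $\ln(p_c(1-p_c))$ has absolute value at most 1. Hence

$$p_c(t)(1-p_c(t))\le e^{s-t}p_c(s)(1-p_c(s)).$$

Now evaluate $p_0,p_1$ at $s$, and let $\tau=p_0p_1+(1-p_0)(1-p_1)$ be the probability that Respond stops at its second step. The key identity is

$$\tau-p_0(1-p_0)-p_1(1-p_1)=(1-p_0-p_1)^2\ge0.$$

It bounds the rate of consultations by the probability of stopping. The expected count is thus at most

$$4e^s+\tau\int_0^s2e^{2(s-t)}N_{i+1}(t)\,dt+(1-\tau)N_{i+1}(s).$$

Since $N_{i+1}(t)\le8(H+1)e^{6t}$, the integral is at most $4(H+1)e^{6s}\le N_{i+1}(s)$. The total is at most $4e^s+N_{i+1}(s)=N_i(s)$. ∎

## Appendix II: Proof of Lemma 3.2

The claim at stage $H$ is immediate. Consider the layer built from $\mathsf h^j$, at stages $i\ge i_0$.

*Sampling errors.* By induction on $j$, the outputs of $\mathsf h^j$ are at most $H+3j$ in absolute value. Every quantity averaged in Look or Node is therefore at most $M$ in absolute value.

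For a nonterminal node $\xi$, put

$$q_a=E\big[R(x,a,w)+h^j_{i+1}(f(x,a,w))\big],\qquad\bar y=E[R(x,b,w)+g(\xi')\mid\xi],$$

and define $\eta(\xi)=\max_a|\hat q_a-q_a|+|y-\bar y|$. Each average in this expression has mean-square error at most $M^2/K$. So, for $\xi=\mathrm{Node}(i,x)$ and every $(i,x)$,

$$E\eta(\xi)\le\frac{(\sqrt{|A|}+1)M}{\sqrt K}\le\frac{\theta}{8H}=:\bar\eta.\tag{7}$$

*The smoothed recursion.* Define

$$W(\xi)=g+\frac{v_S(\xi)}\lambda,\qquad Y(\xi)=y+\frac{E[v_S(\xi')\mid\xi]}\lambda.$$

Then $u_S=\lambda(Y-g)$, and

$$\big|Y(\xi)-E[R(x,b,w)+W(\xi')\mid\xi]\big|\le\eta(\xi).\tag{8}$$

Equation (5) gives $v_S\ge0$, $e^{v_S}\le1+e^{u_S}$, and $e^{-v_S}\le e^{-u_S}+e^{-S}$. Since $S=\lambda\theta$, these read

$$W\ge g,\qquad e^{\lambda W}\le e^{\lambda g}+e^{\lambda Y},\qquad e^{-\lambda W}\le e^{-\lambda Y}+e^{-\lambda(g+\theta)}.\tag{9}$$

For a node with $n=H-i\ge1$ stages remaining, let

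$$\gamma=\eta(\xi)+(n-1)\bar\eta,\qquad\beta(\xi)=\gamma+\lambda^{-1}\ln(n+1).$$

Put $\beta=0$ at terminal nodes. We claim that

$$V_i^*(x)-D+\theta-\beta(\xi)\le W(\xi)\le V_i^\theta(x)+\beta(\xi).\tag{10}$$

At terminal nodes $W=0$, and (10) holds because $D\ge\theta$. Assume (10) at stage $i+1$. By (7), $E[\beta(\xi')\mid\xi]\le(n-1)\bar\eta+\lambda^{-1}\ln n$. Combining this with (8) gives

$$Q_i^*(x,b)-D+\theta-\gamma-\frac{\ln n}\lambda\le Y\le Q_i^\theta(x,b)+\gamma+\frac{\ln n}\lambda.\tag{11}$$

*Upper bound in (10).* Since $h^j_{i+1}\le V_{i+1}^\theta$, we have $\hat q_a\le Q_i^\theta(x,a)+\gamma$ for every $a$. Thus $g\le V_i^\theta(x)+\gamma$. Also $Q_i^\theta(x,b)\le V_i^\theta(x)$. By (9) and (11),

$$e^{\lambda W}\le(1+n)\,e^{\lambda(V_i^\theta(x)+\gamma)}.$$

*Lower bound in (10).* Fix an optimal action $a^*$ at $(i,x)$, and put $Z=V_i^*(x)-D+\theta-\gamma$. Since $h^j_{i+1}\ge V_{i+1}^*-D$, we have $\hat q_{a^*}+\theta\ge Z$.

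If $b\ne a^*$, then (2) and (9) give $W\ge g\ge Z$.

If $b=a^*$, then $g+\theta\ge Z$, and (11) gives $Y\ge Z-\lambda^{-1}\ln n$. The last inequality of (9) yields $e^{-\lambda W}\le(n+1)e^{-\lambda Z}$. This proves (10).

*Conclusion.* For $\xi=\mathrm{Node}(i,x)$, Lemma 3.1 and $v_0=0$ give

$$h_i^{j+1}(x)=E\Big[g+\frac\theta S\int_0^S\dot v_s(\xi)\,ds\Big]-\frac\theta4=EW(\xi)-\frac\theta4.$$

Moreover, $E\beta(\xi)\le H\bar\eta+\lambda^{-1}\ln(H+1)=\theta/4$. Taking expectations in (10) completes the proof. ∎

## Appendix III: Proofs of Theorems 3.1 and 3.2

*Accuracy in Theorem 3.1.* Put $D_0=2B+\Gamma+\theta$. Call stage $i$ *calibrated* if $V_i^*-D_0\le h_i^0\le V_i^*$ on $X$. Stage $H$ is calibrated.

Condition on the loop iterations preceding iteration $i$, and suppose all stages after $i$ are calibrated. Apply Lemma 3.2 repeatedly, taking $D$ to be the larger of $\theta$ and the current error bound. After $j$ layers, the bound is $\max\{D_0-j\theta/2,\theta/2\}$. By the choice of $k$,

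$$V_{i+1}^*-\theta/2\le h_{i+1}^k\le V_{i+1}^\theta\le V_{i+1}^*+\Gamma.$$

The terms averaged in $\hat Q_i(a)$ lie in an interval of length at most $3M$. By Hoeffding's inequality and the choice of $J$, all $|A|$ averages are within $\theta/5$ of their means, except with probability $\delta/H$. In that case,

$$-0.7\,\theta\le\hat Q_i(a)-Q_i^*(x_0,a)\le\Gamma+0.2\,\theta\qquad\text{for all }a.\tag{12}$$

By Assumption 3.1, $G_i(x)-G_i(x_0)+V_i^*(x_0)$ is within $B$ of $V_i^*(x)$. Together with (12), this places the expression (4) in $[V_i^*(x)-D_0,V_i^*(x)]$. Projection onto $[0,H]$ preserves this, so stage $i$ is calibrated.

Summing the failure probabilities over the $H$ iterations proves (12) at $i=0$ with probability at least $1-\delta$.

*Cost in Theorem 3.1.* The hypotheses remain true if $B$ is replaced by $\min\{B,2H\}$ and $\Gamma$ by $\min\{\Gamma,H\}$, and we take the inputs to be so reduced. Then $M=O(H/\theta)$.

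Let $T_j$ be the supremum of the expected number of simulator calls of $\mathsf h^j$, over stages, states, and calibration constants. Thus $T_0=0$.

Each node created by $\mathsf h^{j+1}$ is passed to Respond. By Lemma 3.1, the expected number of such nodes is at most $8(H+1)e^{6S}=8(H+1)^{49}$. Creating a node takes at most $3|A|K^2$ direct simulator calls and at most that many invocations of $\mathsf h^j$. Conditional on the past, each invocation has expected cost at most $T_j$. Therefore,

$$1+T_{j+1}\le25(H+1)^{49}|A|K^2(1+T_j).$$

The total expected cost is at most $H|A|J(1+T_k)$. Both $K$ and $J/\ln(2/\delta)$ are bounded by a universal power of $|A|H/\theta\ge2$, and $k=O(1+(B+\Gamma)/\theta)$. This gives the stated bound. ∎

*Theorem 3.2, part 1.* Under Assumption 3.2, $V^\theta=V^*$, so $\Gamma=0$ is valid. On the event of Theorem 3.1, the optimal action has estimate at least $V_0^*(x_0)-0.7\theta$. Every other action has estimate at most $V_0^*(x_0)-0.8\theta$. Hence the optimal action is returned.

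To estimate the value, simulate $\lceil2H^2\epsilon^{-2}\ln(2/\delta)\rceil$ independent trajectories. Select each action by a fresh run of LASA for the current state and the remaining stages, with failure probability $\epsilon/(2H^2)$.

A trajectory can be coupled with an optimal one so that they differ with probability at most $\epsilon/(2H)$. Its mean return is thus within $\epsilon/2$ of $V_0^*(x_0)$. By Hoeffding's inequality, the average return is within $\epsilon/2$ of that mean with probability at least $1-\delta$. The extra powers of $H$ in the cost are absorbed by increasing $C$.

*Theorem 3.2, part 2.* Let $\Delta_i=\sup_{x,a}(Q_i^\theta-Q_i^*)(x,a)$, so that $\Delta_{H-1}=0$. The definition of $m_\theta$ gives

$$V_i^\theta(x)\le V_i^*(x)+(\theta-\theta_i(x))^++\Delta_i.$$

By Assumption 3.3, the middle term has expectation at most $L\theta^{1+\alpha}$ after any transition. Hence $\Delta_{i-1}\le\Delta_i+L\theta^{1+\alpha}$, and

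$$V_i^\theta-V_i^*\le\theta+LH\theta^{1+\alpha}\le3\epsilon/4.$$

Theorem 3.1 now applies. Its error interval contains $0$ and has length $\Gamma+0.9\theta<\epsilon$, which proves the claims about the value and the action. For fixed $L,\alpha,\epsilon$, we have $1/\theta=O(H^{1/(1+\alpha)})$, which gives the cost. ∎

## Appendix IV: Proof of Theorem 3.3

Both parts use the hidden-leaf argument of [11]. We construct an MDP $\mathcal M_0$ and alternatives $\mathcal M_z$, $z\in\mathcal Z$, with two properties. First, $\mathcal M_z$ differs from $\mathcal M_0$ only on a set of states $X_z$, and these sets are disjoint. Second, no answer is correct for both $\mathcal M_0$ and $\mathcal M_z$.

Runs on $\mathcal M_0$ and $\mathcal M_z$ can be coupled to agree until the first call in $X_z$. An answer correct for $\mathcal M_0$ has probability at least $2/3$ in the first run and at most $1/3$ in the second. So the run on $\mathcal M_0$ makes a call in $X_z$ with probability at least $1/3$. Summing over $z$, it makes at least $|\mathcal Z|/3$ calls in expectation.

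Write $A=\{0,\ldots,|A|-1\}$.

*Part 1.* Let $\ell=H-r-2$. The states are the words over $A$ of length at most $\ell$, bonus states $o_0,\ldots,o_r$, and an absorbing sink. The initial state is the empty word.

At a word shorter than $\ell$, the action is appended. In $\mathcal M_0$, every word of length $\ell$ leads to the sink. The bonus states form a chain that ends in the sink, regardless of the actions.

Action $0$ earns $2\theta$ everywhere, and other actions earn nothing. In addition, every action earns a bonus of $\theta$ at $o_0$ and of $2\theta$ at each of $o_1,\ldots,o_r$. All rewards lie in $[0,4\theta]\subseteq[0,1]$.

Let $\mathcal Z$ consist of the words of length $\ell$ with exactly $r$ nonzero letters, the first letter being one of them. Then $|\mathcal Z|=\binom{\ell-1}{r-1}(|A|-1)^r$. In $\mathcal M_z$, the word $z$ leads to $o_0$.

Call $V_i^*(x)-2\theta(H-i)$ the *excess* at $(i,x)$. It lies in $[0,(2r+1)\theta]$, so the span is at most $B$. The excess at a word is either zero or an odd multiple of $\theta$. This is because any nonzero bonus collected from a word is an odd multiple of $\theta$, while each nonzero action costs $2\theta$.

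The gap equals $2\theta$ everywhere in $\mathcal M_0$, and everywhere in $\mathcal M_z$ except at proper prefixes of $z$. At such a prefix, let $c$ be the next letter of $z$, and let $d$ be the excess at the next stage after appending $c$.

- If $c=0$, the gap is $2\theta+d$.
- If $c\ne0$, the two best actions are $0$ and $c$, and the gap is $|d-2\theta|\ge\theta$.

Thus Assumption 3.2 holds at every state and stage.

In $\mathcal M_0$, the unique optimal first action is $0$. In $\mathcal M_z$, spelling $z$ costs $2r\theta$ and collects $(2r+1)\theta$ within the horizon. Its unique optimal first action is therefore the nonzero first letter of $z$. This proves part 1.

*Part 2.* Put

$$\nu=H^{-1/(1+\alpha)},\qquad\omega=\nu^\alpha,\qquad\ell=\lfloor1/(8\nu)\rfloor.$$

Then $\omega H=1/\nu$. Take $H$ large enough that $\ell\ge1$.

A state is $(u,\zeta)$, where $u$ is a word of length at most $\ell$ or a sink, and $\zeta\in[0,1]$. Every transition replaces $\zeta$ by the new random number $w$. The initial state consists of the empty word and $\zeta=1$.

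Call a state *active* if $\zeta\le\omega$. A word shorter than $\ell$ has the action appended at active states and is unchanged at other states. A word of length $\ell$ leads to the sink, which is absorbing.

Action $0$ earns $\rho(\zeta)$, where $\rho(\zeta)=\nu\zeta/\omega$ at active states and $\rho(\zeta)=1/2$ otherwise. Other actions earn nothing. This defines $\mathcal M_0$. For $z\in\mathcal Z=A^\ell$, the MDP $\mathcal M_z$ pays an additional $1/2$ at the states with $u=z$.

The value in $\mathcal M_0$ is $\rho(\zeta)+(H-i-1)E\rho(w)$. The value in $\mathcal M_z$ exceeds it by between $0$ and $1/2$. All spans are therefore at most $1$.

At inactive states the gap is $1/2$. At active states it is $\rho(\zeta)$, unless $u$ is a proper prefix of $z$. At such a prefix it is $\rho(\zeta)+d$ or $|\rho(\zeta)-d|$, where $d\ge0$ does not depend on $\zeta$.

After any transition, the word is determined, and $\rho(\zeta)$ is uniform on $[0,\nu]$ given that the state is active. Hence, for $t<1/2$, the next gap is at most $t$ with probability at most

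$$\omega\min\{1,2t/\nu\}\le\omega(2t/\nu)^\alpha\le2t^\alpha.$$

Here we used $\alpha\le1$. For $t\ge1/2$, we have $2t^\alpha\ge1$. So Assumption 3.3 holds with $L=2$.

Finally, consider the policy that spells $z$ at the first $\ell$ active states and otherwise chooses $0$. It forgoes at most $\ell\nu\le1/8$. The number of active states at stages $1,\ldots,H-2$ is binomial with mean $(1-2/H)/\nu$. For large $H$, Chebyshev's inequality shows that this number is at least $\ell$ with probability at least $3/4$, and the policy then collects the bonus.

The initial value of $\mathcal M_z$ thus exceeds that of $\mathcal M_0$ by at least $3/8-1/8=1/4$. No estimate is within $1/10$ of both, which proves part 2. ∎
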